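# Lower Bounds for Adaptive Kernel Adjusted Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Srihera and Stute (2011) use a pilot density estimator with bandwidth $h$ as a kernel, and select its window at each point by minimizing an estimated mean square error. We show that this selection cannot make up for a poor pilot. Let the density $f$ and the pilot kernel be smooth with finite variance, and let $h\to0$ be nonrandom with $nh/\log n\to\infty$. Suppose the search covers all windows above a limit of order larger than $1/n$ and at most $n^{-1/5}$. Then, for every such $f$, the integrated mean square error is at least of order $h^4+1/(nh)$. If $nh^5\to0$, it is asymptotically at least half that of the pilot. If instead the search is confined to windows of the optimal order, and $n^{-2/5}\ll h\ll n^{-1/5}$, the rule asymptotically returns the largest or the smallest estimate available. An oversmoothed pilot combined with a local search recovers the optimal limit distribution wherever $ff''\neq0$.

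*Key words:* Kernel density estimator, pilot bandwidth, smoothed bootstrap, lower bound

## 1. Introduction and Main Results

The accuracy of the density estimator of Rosenblatt (1956) and Parzen (1962) depends above all on its bandwidth. To fix notation, let $X,X_1,\dots,X_n$ be independent with density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function. For a function $q$ and $a>0$, write $q_a(u)=q(u/a)/a$. The estimator with kernel $K$ and bandwidth $h$ is

$$f_n(x)=K_h*F_n(x)=\int K_h(x-y)F_n(dy).$$

Put $\mu=\int u^2K(u)du$ and $\kappa=\int K^2$. For smooth $f$, the bias is about $\frac12\mu h^2f''(x)$ and the variance about $\kappa f(x)/(nh)$. The error is therefore of order

$$r_n=h^2+(nh)^{-1/2}.$$

Srihera and Stute (2011) proposed to avoid the choice of $h$ by treating $f_n$ only as a pilot. With $\hat\theta$ the sample mean, they take $\hat k(u)=f_n(u+\hat\theta)$ as a new kernel. It estimates $k(u)=f(u+\mathbb EX)$. We express their scale parameter $\sigma$ through the window $a=h/\sigma$. Their estimator then reads

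$$\hat f_n(x,a)=\frac1{n(n-1)}\sum_{i\ne j}H_{ij},\qquad H_{ij}=K_{ah}\big(x-X_i-a(X_j-\hat\theta)\big).$$

They showed that the leading terms of its mean square error (MSE) are

$$\beta^2a^4+\frac{\tau^2}{na},\qquad \beta=\tfrac12f''(x)\int u^2k(u)du,\quad \tau^2=f(x)\int k^2. \tag{1.1}$$

Since $h$ does not appear in (1.1), they set $h=n^{-1/5}$ and select the window by minimizing their criterion (2.3). In our notation this is

$$M_n(a)=[S_n(a)-f_n(x)]^2+V_n(a),\qquad S_n(a)=\hat k_a*f_n(x). \tag{1.2}$$

Here $nV_n(a)$ is the sample variance of $A_i+B_i$, $1\le i\le n$, where $A_i=n^{-1}\sum_jH_{ij}$ and $B_i=n^{-1}\sum_jH_{ji}$. We use the divisor $n$ in the sample variance; $n-1$ would change nothing. The method was developed further by Eichner and Stute (2012, 2013) and implemented by Eichner (2017).

The theorems of Srihera and Stute concern a fixed or convergent $\sigma$, while the minimizer of (1.2) is supported by a simulation. Our aim is to determine how much this minimizer can achieve.

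Criterion (1.2) is a relative of the smoothed bootstrap. For a fixed kernel and windows of order $n^{-1/5}$, it is known that the bootstrap calls for an oversmoothed pilot; see Léger and Romano (1990) and Hazelton (1996). Hall (1993) studied the influence of the pilot on local plug-in rules, including cases where the selected bandwidth remains random. Hazelton (1998) and Sain and Scott (2002) studied the large bandwidths at which the bias vanishes in regions of convexity, and their existence is an ingredient of Theorem 1.1. Devroye and Lugosi (2000) proved that, for any rule, there is some density at which it fails to match the best location-dependent bandwidth in $L_1$.

Our bounds concern a specific rule, but they hold at every smooth density and show that the error of the pilot survives in the final estimator. We know of no earlier bounds of this kind, either for (1.2) or for the ordinary smoothed bootstrap, to which they also apply (Remark 4.6).

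Some restriction of the search is unavoidable. If $x$ is not a data point and $uK(u)\to0$ as $|u|\to\infty$, then every $H_{ij}$ tends to zero as $a\to0$. For continuous $K$, moreover, $S_n(a)\to f_n(x)$. Thus $M_n$ approaches its infimum, zero, along windows for which the estimator itself tends to zero.

We therefore minimize over a nonrandom interval $\mathcal A_n$. The search is called

- *wide* if $\mathcal A_n=[\underline a_n,\infty)$, where $n\underline a_n\to\infty$ and $\underline a_n=O(n^{-1/5})$;
- *narrow* if $\mathcal A_n=[t_1n^{-1/5},t_2n^{-1/5}]$, where $0<t_1<t_2<\infty$.

For $h=n^{-1/5}$, a wide search covers all $\sigma>0$ up to a bound which stays away from zero and is $o(n^{4/5})$. A narrow search covers a fixed compact interval of positive $\sigma$'s.

Let $\hat a=\hat a(x)$ minimize $M_n$ on $\mathcal A_n$, up to a nonrandom tolerance $o(1/n)$. We take it measurable in $x$ and the data, and put

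$$f_n^*(x)=\hat f_n(x,\hat a),\qquad \text{MISE}f_n^*=\int\text{MSE}f_n^*(x)dx.$$

Call a density $q$ *regular* if it is absolutely continuous, $q'$ has bounded variation, and both $\int u^2q(u)du$ and $\int u^2|dq'(u)|$ are finite. The normal, Laplace and Epanechnikov densities are examples. We shall use the following assumptions.

(A1): $K$ is a regular symmetric density.

(A2): $f$ is regular.

(A3): $h=h_n$ is nonrandom, $h\to0$ and $nh/\log n\to\infty$.

(A4): $f$ is twice continuously differentiable on $\mathbb R$, and $f''(u)\to0$ as $|u|\to\infty$.

Finally, set

$$g_x(a)=k_a*f(x),\qquad \gamma_x(a)=\int k_a(x-y)\,df'(y).$$

**Theorem 1.1.** *Assume (A1)–(A3) and a wide search. Let $f(x)>0$, and suppose that $g_x(a)>f(x)$ for some $a>0$. Then $\hat a$ and $1/\hat a$ are bounded in probability, $g_x(\hat a)\to f(x)$ in probability, and*

$$f_n^*(x)=f_n(x)-\tfrac12\mu h^2\gamma_x(\hat a)+o_P(r_n). \tag{1.3}$$

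If $f$ is twice continuously differentiable near $x$, then $g_x(a)=f(x)+\beta a^2+o(a^2)$ as $a\to0$. The condition on $g_x$ therefore holds whenever $f''(x)>0$. At such points the selected window does not shrink, and the procedure returns its pilot with a shift of order $h^2$.

One might hope that this shift cancels the bias of the pilot. There is no density satisfying our assumptions for which it does so everywhere.

**Theorem 1.2.** *Under (A1), (A2) and (A4), there are a nondegenerate interval $J$ and a constant $c>0$, depending only on $f$ and $K$, with the following property. For every $h$ satisfying (A3) and every wide search,*

$$\liminf_{n\to\infty}\frac{\text{MSE}f_n^*(x)}{h^4+(nh)^{-1}}\ge c\quad\text{for all }x\in J,\qquad \liminf_{n\to\infty}\frac{\text{MISE}f_n^*}{h^4+(nh)^{-1}}\ge c.$$

Hence, with a wide search, $\text{MISE}f_n^*=O(n^{-4/5})$ is possible only if the pilot bandwidth already has the optimal order. For an undersmoothed pilot we obtain an explicit constant at every point.

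**Theorem 1.3.** *Assume (A1)–(A4), a wide search and $nh^5\to0$. If $f(x)>0$, then*

$$[f_n^*(x)-f_n(x)]\,1_{\{f_n(x)<f(x)\}}=o_P\big((nh)^{-1/2}\big) \tag{1.4}$$

*and $\liminf nh\,\text{MSE}f_n^*(x)\ge\frac12\kappa f(x)$. Moreover,*

$$\liminf_{n\to\infty}\frac{\text{MISE}f_n^*}{\text{MISE}f_n}\ge\frac{1+\mathbb P(f''(X)>0)}2. \tag{1.5}$$

Proposition 3.1 shows that the pointwise factor $\frac12$ is best possible for truncated square loss.

A narrow search enforces the error order $n^{-2/5}$. With an undersmoothed pilot, however, the criterion then seeks out extreme estimates. Let $W$ be a two-sided Brownian motion and put

$$G(t)=\beta t^2+\sqrt{f(x)}\int k_t\,dW,\qquad t_1\le t\le t_2.$$

This is the limit of $n^{2/5}[\hat f_n(x,tn^{-1/5})-f(x)]$, and $\mathbb EG^2(t)=\beta^2t^4+\tau^2/t$.

**Theorem 1.4.** *Assume (A1)–(A4), a narrow search, $nh^5\to0$ and $n^{2/5}h\to\infty$. Let $f(x)>0$. Then*

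$$n^{2/5}[f_n^*(x)-f(x)]\to I\max_tG(t)+(1-I)\min_tG(t)\quad\text{in distribution},$$

*where $I$ is independent of $G$ and equals $0$ or $1$ with probability $\frac12$ each. In particular,*

$$\liminf_{n\to\infty}n^{4/5}\text{MSE}f_n^*(x)\ge\tfrac12\,\mathbb E\max_tG^2(t). \tag{1.6}$$

The right side is half the risk, in the limit model, of an opponent who sees the data and picks the worst window in the range.

## 2. Consequences For The Choice Of Smoothing Parameters

We first consider the recommended value $h=n^{-1/5}$. Theorem 1.3 of Srihera and Stute (2011) gives asymptotic normality, for $h=o(n^{-1/5})$, when $\hat\sigma$ converges in probability to a positive constant. The recommended selector does not converge in this way.

**Theorem 2.1.** *Assume (A1), (A2), (A4), $f(x)>0$ and $h=n^{-1/5}$. If $\mathcal A_n$ contains a narrow search interval, then $\hat\sigma=h/\hat a$ does not converge in probability to any $\sigma\in(0,\infty)$.*

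Next we change the unit of measurement. Multiplying the data, $x$ and $h$ by $s>0$ divides $\hat f_n(x,a)$ by $s$ and $M_n(a)$ by $s^2$. Using $h=n^{-1/5}$ for the data $sX_i$ is thus equivalent to using $h=n^{-1/5}/s$ for the data $X_i$. Although the minimizer of (1.1) does not depend on $s$, the efficiency of the selected estimator does.

**Corollary 2.2.** *Assume (A1), (A2) and (A4), and compute $f_n^*$ from $sX_1,\dots,sX_n$ with $h=n^{-1/5}$. All errors refer to the density of $sX$.*

*(a) For a wide search there is a constant $c>0$, independent of $s$, such that*

$$\liminf_{n\to\infty}\frac{\text{MISE}f_n^*}{\inf_{h>0}\text{MISE}f_n}\ge c\,(s+s^{-4}).$$

*(b) For a narrow search and $f(x)>0$, with $\beta$ and $\tau$ computed from $f$ at $x$,*

$$\liminf_{s\to\infty}\liminf_{n\to\infty}s^2n^{4/5}\text{MSE}f_n^*(sx)\ge\tfrac12\max_{t_1\le t\le t_2}\Big(\beta^2t^4+\frac{\tau^2}t\Big).$$

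Thus restricting the search does not by itself make the rule efficient. By Theorem 1.2, oversmoothing the pilot does not either, and with a wide search it even destroys the rate. The two changes together succeed, as the bootstrap literature suggests. For $\beta\neq0$, let $t_0=(\tau^2/4\beta^2)^{1/5}$, so that $t_0n^{-1/5}$ minimizes (1.1).

**Theorem 2.3.** *Assume (A1)–(A4), $f(x)f''(x)\ne0$ and $nh^5\to\infty$. Let $\mathcal A_n=[\underline a_n,\bar a_n]$ contain $t_0n^{-1/5}$ for all large $n$, where $n\underline a_n\to\infty$ and $\bar a_n\to0$. Then $n^{1/5}\hat a\to t_0$ in probability and*

$$n^{2/5}[f_n^*(x)-f(x)]\to\mathcal N(\beta t_0^2,\tau^2/t_0)\quad\text{in distribution}.$$

For example, $h=n^{-1/9}$ and $\mathcal A_n=[n^{-1/2},n^{-1/9}]$ satisfy these conditions without any knowledge of $f$.

## 3. Three Examples

*Laplace data.* Let $f(u)=\frac12e^{-|u|}$. Theorem 1.1 applies at every $x\ne0$. The Fourier transform of $k_a$ is $(1+a^2\omega^2)^{-1}$, whence

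$$\gamma_x(a)=a^{-2}[g_x(a)-f(x)].$$

Consequently $\gamma_x(\hat a)\to0$ in probability. Under (A1), (A3) and a wide search,

$$f_n^*(x)=f_n(x)+o_P(r_n)\qquad\text{for every }x\neq0.$$

To first order, the whole procedure reproduces its pilot.

*Normal data.* Let $f=\varphi$ be the standard normal density and $|x|>1$. Then $g_x(a)=\varphi_s(x)$ with $s^2=1+a^2$. This increases for $s<|x|$ and then decreases to zero. Hence $\varphi_s(x)=\varphi(x)$ has exactly one root $s>1$, and $s>|x|$. At this root, $\gamma_x=s^{-4}(x^2-s^2)\varphi(x)$. Under (A1), (A3) and a wide search, (1.3) becomes

$$f_n^*(x)-f(x)=[f_n(x)-\mathbb Ef_n(x)]+\tfrac12\mu h^2f''(x)\left[1+\frac{s^2-x^2}{s^4(x^2-1)}\right]+o_P(r_n).$$

The noise of the pilot is retained and its bias is strictly enlarged. The last factor tends to $2$ as $|x|\downarrow1$.

The simulation of Srihera and Stute took $f=K=\varphi$ and $x=0$. Theorem 1.1 does not apply at the mode. Moreover, the asymptotically optimal bandwidth for $f_n(0)$ is $2^{-1/10}n^{-1/5}$, so their pilot was already almost optimal. This helps to explain their favorable results.

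*A normal mixture.* In the last example the procedure removes nearly all positive errors of the pilot.

**Proposition 3.1.** *Let $f=(1-p)\varphi+p\varphi_{p^3}$ with $0<p<1$, and put $s_n=(f(0)/nh)^{1/2}$. Assume (A1), a wide search, $nh^5\to0$ and $nh^3\to\infty$, with $h$ nonrandom. Then, for every $\varepsilon>0$,*

$$\lim_{p\to0}\limsup_{n\to\infty}\mathbb P\big(|f_n^*(0)-\min\{f_n(0),f(0)\}|>\varepsilon s_n\big)=0.$$

Consider the loss $\min(\text{error}^2/s_n^2,C)$ with $C>0$ fixed. By (1.4), the asymptotic risk of $f_n^*$ is always at least half that of $f_n$. By Proposition 3.1, the ratio can be arbitrarily close to one half.

## 4. Lemmas and Proofs

Throughout, (A1)–(A3) are in force, $f(x)>0$, and we write $\hat f_n(a)=\hat f_n(x,a)$. Put

$$D_n=F_n-F,\qquad \tilde k(u)=K_h*f(u+\hat\theta),\qquad T_n(a)=\hat k_a*F_n(x).$$

Both the $A_i$ and the $B_i$ have average $T_n(a)$, and

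$$A_i=\hat k_a(x-X_i),\qquad B_i=K_{ah}*F_n\big(x-a(X_i-\hat\theta)\big). \tag{4.1}$$

For integrable, absolutely continuous $q$, let

$$\|q\|_*=\int(1+|u|)|q'(u)|du.$$

A regular density satisfies $|q'(u)|\le\int_{|w|\ge|u|}|dq'(w)|$, so $\|q\|_*<\infty$. It is bounded and Lipschitz, and its Fourier transform is $O(1/(1+\omega^2))$.

Translations and dilations act continuously for the norm $\|\cdot\|_*$, and $\|q(\cdot-y)\|_*\le(1+|y|)\|q\|_*$. Therefore

$$\|q*K_\varepsilon\|_*\le(1+C\varepsilon)\|q\|_*,\qquad \lim_{\varepsilon\to0}\|q*K_\varepsilon-q\|_*=0,\qquad \|\tilde k-k\|_*=o_P(1). \tag{4.2}$$

We shall also use the classical fact (Parzen, 1962) that

$$(nh)^{1/2}[f_n(x)-\mathbb Ef_n(x)]\to\mathcal N(0,\kappa f(x))\quad\text{in distribution}. \tag{4.3}$$

**Lemma 4.1.** *The quantities $\|f_n-f\|_\infty$, $\|\hat k-k\|_\infty$ and $\int(1+u^2)|\hat k-k|du$ tend to zero in probability, and $\int u\hat k(u)du=0$. With probability tending to one,*

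$$\max_iB_i\le C\Big(1+\frac{\log n}{nah}\Big)\quad\text{for all }a>0. \tag{4.4}$$

*Proof.* We have $\sum_j\sup_{[j,j+1]}K\le1+\int|K'|<\infty$. For a continuous kernel with this property and uniformly continuous $f$, (A3) implies $\|f_n-f\|_\infty\to0$; see Bertrand-Retali (1978). The assertion for $\|\hat k-k\|_\infty$ follows. The density $\hat k$ has mean zero, and its second moment is the sample variance plus $\mu h^2$. Scheffé's lemma, applied along almost surely convergent subsequences, gives the weighted $L_1$ convergence.

Now partition the line into cells of length $\log n/n$, with probabilities $p_j$. The probability that some cell contains at least $m$ observations is at most

$$\sum_j(enp_j/m)^m\le en\,(e\|f\|_\infty\log n/m)^{m-1}.$$

This tends to zero for $m=\lceil C\log n\rceil$ and $C$ large. Outside this event, every interval of length $w$ has empirical mass at most $C'(w+\log n/n)$. The summability of the suprema of $K$ and (4.1) yield (4.4). $\square$

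**Lemma 4.2.** *For each $\alpha>0$ there is a random variable $\Gamma_n(\alpha)$ such that*

$$|q_a*D_n(x)|\le\Gamma_n(\alpha)\|q\|_*\quad\text{for all }q\text{ and all }a\ge\alpha,$$

*and $\mathbb E\Gamma_n(\alpha)\le C(\|f\|_\infty/n\alpha)^{1/2}$, with $C$ an absolute constant.*

*Proof.* Let $U_n(v)=D_n(x)-D_n(x-v)$ and $\Gamma_n(\alpha)=\sup_v|U_n(v)|/(\alpha+|v|)$. Integration by parts gives

$$q_a*D_n(x)=-a^{-1}\int U_n(au)q'(u)du,$$

which proves the first assertion.

Let $N$ be the number of observations in $(x-r,x]$. Given $N$, the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) bounds the expectation of $n\sup_{0\le v\le r}|U_n(v)|$ by $C\sqrt N+|N-\mathbb EN|$. Negative $v$ are treated in the same way. Hence

$$\mathbb E\sup_{|v|\le r}|U_n(v)|\le C(\|f\|_\infty r/n)^{1/2}.$$

Apply this with $r=2^j\alpha$, divide by $2^{j-1}\alpha$, and sum over $j\ge0$. $\square$

The first bound of Lemma 4.2 is pathwise, so $q$ may depend on the data.

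**Lemma 4.3.** *For nonrandom $\alpha_n>0$ we have, uniformly in $a\ge\alpha_n$,*

$$\hat f_n(a)=\hat k_a*f(x)+\tilde k_a*D_n(x)+O_P\Big(\frac1{n\alpha_nh}\Big), \tag{4.5}$$

$$S_n(a)=\hat k_a*K_h*f(x)+\tilde k_a*K_h*D_n(x)+O_P\Big(\frac1{n\alpha_nh}\Big). \tag{4.6}$$

*Equation (4.5) also holds for $T_n(a)$. The middle term of (4.5) is uniformly $O_P((n\alpha_n)^{-1/2})$, and so is that of (4.6) if $h=O(\alpha_n)$.*

*Proof.* First, $|\hat f_n(a)-T_n(a)|\le n^{-1}\max H_{ij}\le\|K\|_\infty/(nah)$. The remaining errors are $(\hat k-\tilde k)_a*D_n(x)$ and $(\hat k-\tilde k)_a*K_h*D_n(x)$.

Let $d_n$ be the Fourier–Stieltjes transform of $D_n$, so that $\mathbb E|d_n(\omega)|^2\le1/n$. Put $w(\omega)=1/(1+\omega^2)$. Since $\hat k-\tilde k$ is a translate of $K_h*D_n$, Fourier inversion bounds both errors by

$$C\int w(ah\omega)|d_n(a\omega)||d_n(\omega)|d\omega.$$

For $a\ge\alpha_n$, the Cauchy–Schwarz inequality bounds this in turn by

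$$C\Big(\alpha_n^{-1}\int w(h\omega)|d_n(\omega)|^2d\omega\Big)^{1/2}\Big(\int w(\alpha_nh\omega)|d_n(\omega)|^2d\omega\Big)^{1/2}.$$

Neither bracket depends on $a$, and each has expectation at most $\pi/(n\alpha_nh)$.

The last assertion follows from Lemma 4.2 and (4.2), because $\tilde k_a*K_h=(\tilde k*K_{h/a})_a$. $\square$

**Lemma 4.4.**

*(a) If $n\underline a_n\to\infty$, there are $c,a_0>0$ such that, with probability tending to one, $V_n(a)\ge c/(na)$ for all $a\in[\underline a_n,a_0]$.*

*(b) If $n\alpha_nh\to\infty$, then $nV_n(a)=O_P(1)(1+1/a)$ uniformly in $a\ge\alpha_n$.*

*(c) If $n\alpha_nh\to\infty$ and $\bar a_n\to0$, then $naV_n(a)=\tau^2+o_P(1)$ uniformly on $[\alpha_n,\bar a_n]$.*

*Proof.* (a) Choose $c_1>0$ and a nonzero Lipschitz function $0\le q\le1$, with compact support, such that $k\ge2c_1$ on its support. With probability tending to one, $\hat k\ge c_1$ there. The proportion of indices with $A_i\ge c_1/a$ is then at least

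$$a\,q_a*F_n(x)\ge a\big[q_a*f(x)-\Gamma_n(\underline a_n)\|q\|_*\big].$$

For suitably small $c_2,a_0>0$, this exceeds $c_2a$ on $[\underline a_n,a_0]$ with probability tending to one. After decreasing $a_0$, (4.4) gives $2T_n(a)\le2\max B_i\le c_1/(2a)$. Since $B_i\ge0$,

$$nV_n(a)=\frac1n\sum_i[A_i+B_i-2T_n(a)]^2\ge c_2a\Big(\frac{c_1}{2a}\Big)^2.$$

(b) By Lemma 4.3, $\sup_{a\ge\alpha_n}T_n(a)=O_P(1)$. Now use $nV_n(a)\le2T_n(a)\max(A_i+B_i)$, together with $A_i\le\|f_n\|_\infty/a$ and (4.4).

(c) Uniformly in the given range, $aT_n^2(a)=o_P(1)$ and

$$an^{-1}\sum_i B_i^2\le aT_n(a)\max_i B_i=o_P(1).$$

Further, $an^{-1}\sum A_i^2=(\hat k^2)_a*F_n(x)$. This differs from $(k^2)_a*F_n(x)$ by at most

$$\|\hat k-k\|_\infty[T_n(a)+k_a*F_n(x)]=o_P(1).$$

By Lemma 4.2, $(k^2)_a*F_n(x)=\tau^2+o_P(1)$ uniformly. The mixed sum is negligible by the Cauchy–Schwarz inequality. $\square$

*Proof of Theorem 1.1.* By Lemma 4.1,

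$$\sup_{a>0}|S_n(a)-g_x(a)|\le\|f_n-f\|_\infty+\|f\|_\infty\int|\hat k-k|=o_P(1). \tag{4.7}$$

Also, $S_n$ is continuous and

$$S_n(a)\le\|f_n\|_\infty/a. \tag{4.8}$$

Fix $a_1$ with $g_x(a_1)>f(x)$. With probability tending to one, $S_n(a_1)>f_n(x)>0$, and the equation $S_n(a)=f_n(x)$ then has a root above $a_1$. At this root $M_n=V_n$. Lemma 4.4(b) therefore gives $M_n(\hat a)=O_P(1/n)$.

It follows that $1/\hat a=O_P(1)$, by Lemma 4.4(a), and that

$$S_n(\hat a)=f_n(x)+O_P(n^{-1/2}). \tag{4.9}$$

Now (4.8) shows that $\hat a=O_P(1)$, and (4.7) shows that $g_x(\hat a)\to f(x)$ in probability.

For fixed $\delta>0$, Lemma 4.3 yields, uniformly in $a\ge\delta$,

$$\hat f_n(a)=S_n(a)-\hat k_a*(K_h*f-f)(x)+O_P\big(n^{-1/2}+(nh)^{-1}\big).$$

The remainder is $o_P(r_n)$. The function $L(u)=2\mu^{-1}\int_{|u|}^\infty(v-|u|)K(v)dv$ is a density, and $\frac12\mu L''=K-\delta_0$ in the sense of distributions, where $\delta_0$ is the unit mass at zero. Hence

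$$K_h*f-f=\tfrac12\mu h^2\int L_h(\cdot-y)\,df'(y). \tag{4.10}$$

By Lemma 4.1 and the uniform continuity of $k$,

$$\sup_{a\ge\delta}\|\hat k_a*L_h-k_a\|_\infty=o_P(1).$$

As $f'$ has bounded variation, we obtain, uniformly in $a\ge\delta$,

$$\hat f_n(a)=S_n(a)-\tfrac12\mu h^2\gamma_x(a)+o_P(r_n).$$

Since $1/\hat a=O_P(1)$, we may insert $a=\hat a$. Together with (4.9), this proves (1.3). $\square$

*Proof of Theorem 1.2.* A density cannot be concave on $\mathbb R$. By (A4), therefore, $f''$ has a positive maximum. Let $x_0$ be the largest point at which it is attained.

Since $f''$ is bounded and uniformly continuous, the expansion $g_x(a)=f(x)+\beta a^2+o(a^2)$ is uniform in $x$. Hence there is a $\delta>0$ such that $g_x(a)>f(x)$ for all $0<a\le\delta$ and all $x$ near $x_0$.

Because $k$ has mean zero, it puts positive mass on $(-\infty,0)$. By the choice of $x_0$,

$$\gamma_{x_0}(a)=\int k(u)f''(x_0-au)du<f''(x_0)\quad\text{for every }a>0.$$

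The left side is continuous in $a$ and tends to zero as $a\to\infty$. Its supremum over $a\ge\delta$ is therefore less than $f''(x_0)$. By uniform continuity of $f''$, there is an $\eta>0$ such that

$$f''(x)-\gamma_x(a)\ge\eta\quad\text{for all }a\ge\delta\text{ and all }x\text{ near }x_0.$$

Since $f''>0$ near $x_0$, this neighborhood contains a nondegenerate compact interval $J$ on which $f>0$.

Fix $x\in J$. Theorem 1.1 implies $\mathbb P(\hat a\ge\delta)\to1$. By (1.3) and (4.10),

$$f_n^*(x)-f(x)\ge[f_n(x)-\mathbb Ef_n(x)]+\tfrac12\mu\eta h^2+o_P(r_n).$$

By (4.3), there is a $c_1>0$, depending only on $f$ and $K$, such that

$$\liminf_{n\to\infty}\mathbb P\big(f_n^*(x)-f(x)\ge c_1r_n\big)\ge\tfrac14.$$

This gives the bound for MSE. The bound for MISE follows from Fatou's lemma on $J$. $\square$

*Proof of Theorem 1.3.* Put $\lambda_n=(nh)^{-1/4}$. Each of $h$, $n^{-1/5}$ and $\lambda_n^2$ is $o(\lambda_n)$. We may thus choose $\alpha_n$ with

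$$h+n^{-1/5}+\lambda_n^2=o(\alpha_n),\qquad\alpha_n=o(\lambda_n).$$

In particular, $\alpha_n\in\mathcal A_n$ for large $n$, and $n\alpha_nh\to\infty$. Since $\|K_h*f-f\|_\infty=O(h^2)=o(\lambda_n^2)$, Lemma 4.3 shows that, for each $\delta>0$ and uniformly in $a\ge\delta\alpha_n$,

$$\hat f_n(a)=\hat k_a*f(x)+o_P(\lambda_n^2),\qquad S_n(a)=\hat k_a*f(x)+o_P(\lambda_n^2). \tag{4.11}$$

As $\hat k$ has mean zero, $\hat k_{\alpha_n}*f(x)=f(x)+O_P(\alpha_n^2)$. Using also Lemma 4.4(b), we get

$$S_n(\alpha_n)=f(x)+o_P(\lambda_n^2),\qquad\sup_{a\ge\alpha_n}V_n(a)=O_P\Big(\frac1{n\alpha_n}\Big)=o_P(\lambda_n^4). \tag{4.12}$$

The variable $\lambda_n^{-2}[f_n(x)-f(x)]$ has a nondegenerate centered normal limit. Up to an event of probability $o(1)$, therefore, $\{f_n(x)<f(x)\}$ coincides with

$$E_n=\{0<f_n(x)<S_n(\alpha_n)\}.$$

On $E_n$, (4.8) provides a root of $S_n(a)=f_n(x)$ above $\alpha_n$, so that $M_n(\hat a)=O_P(1/n\alpha_n)$. Consequently $S_n(\hat a)=f_n(x)+o_P(\lambda_n^2)$ on $E_n$. By Lemma 4.4(a), also $\alpha_n/\hat a=O_P(1)$ on $E_n$. Inserting $\hat a$ into (4.11) proves (1.4).

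The pointwise bound follows from (1.4), (4.3) and Fatou's lemma. If $f''(x)>0$, Theorem 1.1 gives (1.4) without the indicator, and the bound improves to $\kappa f(x)$. Integration in $x$ yields

$$\liminf_{n\to\infty}nh\,\text{MISE}f_n^*\ge\tfrac12\kappa\,[1+\mathbb P(f''(X)>0)].$$

Finally, $f''$ is bounded and integrable, and (4.10) gives

$$\text{MISE}f_n\le\frac\kappa{nh}+\frac{\mu^2h^4}4\int(f'')^2. \tag{4.13}$$

This proves (1.5). $\square$

For windows of order $n^{-1/5}$ we introduce

$$\xi_n(q)=n^{2/5}\,q_{n^{-1/5}}*D_n(x),\qquad\xi(q)=\sqrt{f(x)}\int q\,dW.$$

**Lemma 4.5.** *Assume (A4).*

*(a) If $\bar a_n\to0$, then $\hat k_a*f(x)-f(x)$ and $\hat k_a*K_h*f(x)-K_h*f(x)$ both equal $a^2(\beta+o_P(1))$, uniformly in $0<a\le\bar a_n$.*

*(b) We have $|\xi_n(q)|\le O_P(1)\|q\|_*$ simultaneously for all $q$. If $t\mapsto q^t$ is $\|\cdot\|_*$-continuous on a compact interval, then $\xi_n(q^t)$ converges in distribution to $\xi(q^t)$ in the space of continuous functions.*

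*(c) If $n^{2/5}h\to\infty$, then, uniformly on compact subsets of $(0,\infty)$,*

$$n^{2/5}[\hat f_n(tn^{-1/5})-f(x)]=G_n(t)+o_P(1),\qquad G_n(t)=\beta t^2+\xi_n(k_t).$$

*Proof.* (a) Write $f(x-y)=f(x)-yf'(x)+y^2\rho(y)$, where $\rho$ is bounded and continuous with $\rho(0)=f''(x)/2$. The first difference equals $a^2\int u^2\hat k(u)\rho(au)du$, and Lemma 4.1 applies. The second differs from the first by at most

$$\tfrac12a^2\|K_h*f''-f''\|_\infty\int u^2\hat k(u)du=a^2o_P(1).$$

(b) The bound is Lemma 4.2 with $\alpha=n^{-1/5}$, and it implies tightness. The finite-dimensional distributions converge by Lindeberg's theorem, since the summands are $O(n^{-2/5})$ and the covariances tend to $f(x)\int q^sq^t$.

(c) Combine (4.5), (4.2), (a) and (b). $\square$

*Proof of Theorem 1.4.* We have $n^{1/5}h\to0$. By (4.6), (4.2) and Lemma 4.5, uniformly on $[t_1,t_2]$,

$$G_n^*(t):=n^{2/5}[S_n(tn^{-1/5})-f(x)]=G_n(t)+o_P(1).$$

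Let $\zeta_n=n^{2/5}[f_n(x)-f(x)]$. By (4.3) and $nh^5\to0$, $|\zeta_n|\to\infty$ in probability. Lemma 4.4(b) gives, uniformly in $t$,

$$n^{4/5}M_n(tn^{-1/5})=\zeta_n^2-2\zeta_nG_n^*(t)+O_P(1).$$

Subtract $\zeta_n^2$ and divide by $2|\zeta_n|$. We see that $n^{1/5}\hat a$ maximizes $\operatorname{sgn}(\zeta_n)G_n$ up to $o_P(1)$. By Lemma 4.5(c),

$$n^{2/5}[f_n^*(x)-f(x)]=1_{\{\zeta_n>0\}}\max_tG_n(t)+1_{\{\zeta_n\le0\}}\min_tG_n(t)+o_P(1).$$

The covariance of $(nh)^{1/2}f_n(x)$ and $\xi_n(k_t)$ is $O((nh^5)^{1/10})=o(1)$. By the multivariate Lindeberg theorem and tightness, $(1_{\{\zeta_n>0\}},G_n)$ converges in distribution to $(I,G)$. This proves the first assertion. Since $(\max G)^2+(\min G)^2\ge\max G^2$, Fatou's lemma gives (1.6). $\square$

*Proof of Theorem 2.1.* By (4.6) and Lemma 4.5(a), uniformly in $\alpha_n\le a\le\bar a_n$ with $\bar a_n\to0$,

$$S_n(a)-f_n(x)=a^2(\beta+o_P(1))+(\tilde k_a*K_h-K_h)*D_n(x)+O_P\Big(\frac1{n\alpha_nh}\Big). \tag{4.14}$$

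Take $h=n^{-1/5}$. Then (4.2) and Lemmas 4.4(c) and 4.5(b) show that $n^{4/5}M_n(tn^{-1/5})$ converges in distribution, as a process on each compact subinterval of $(0,\infty)$, to

$$M(t)=[\beta t^2+\xi(k_t*K-K)]^2+\tau^2/t.$$

Suppose that $n^{1/5}\hat a\to s\in(0,\infty)$ in probability, and choose $t\in[t_1,t_2]$ with $t\ne s$. Then $M(s)\le M(t)$ almost surely.

We claim that $k_s*K-K$ and $k_t*K-K$ are linearly independent. Let $\chi$ be the characteristic function of $k$ and $\psi(\omega)=(1-\chi(\omega))/\omega^2$, which tends to $\frac12\text{Var}X>0$ at zero. A linear dependence would force $\psi(s\omega)=\psi(t\omega)$ for small $\omega$. By iteration, $\psi$ would be constant near zero. Then $\chi$ would be a quadratic polynomial there, and $k$ would have fourth moment zero, which is impossible.

The two Gaussian variables in $M(s)$ and $M(t)$ thus have a positive joint density on $\mathbb R^2$. Hence $\mathbb P(M(s)>M(t))>0$, a contradiction. $\square$

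*Proof of Corollary 2.2.* The ratio in (a) is unchanged if we return to the data $X_i$ and the pilot bandwidth $n^{-1/5}/s$. For this bandwidth, $h^4+(nh)^{-1}=n^{-4/5}(s^{-4}+s)$. Apply Theorem 1.2 to the numerator and (4.13) to the denominator.

If (b) failed, there would be $s_j\to\infty$ and arbitrarily fast increasing $n_j$ along which the normalized MSE stays below the right side by a fixed amount. Put $h_n=n^{-1/5}/s_j$ for $n_j\le n<n_{j+1}$, and use the corresponding selectors. If the $n_j$ increase fast enough, Theorem 1.4 applies and contradicts this, because $\mathbb E\max G^2\ge\max\mathbb EG^2$. $\square$

*Proof of Theorem 2.3.* We have $\|K(\cdot-y)-K\|_*\le C|y|$ for all $y$. For $|y|\le1$ this follows from $\int(1+|u|)|dK'(u)|<\infty$, and for $|y|>1$ from the triangle inequality. Hence

$$\|\tilde k_{a/h}*K-K\|_*\le C\,\frac ah\int|u|\tilde k(u)du.$$

By Lemma 4.2 with $\alpha=h$, the middle term of (4.14) is therefore

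$$a\,O_P(n^{-1/2}h^{-3/2})=a\,o_P(n^{-1/5}),$$

uniformly in $a$. Fix $0<\delta<t_0$ and take $\alpha_n=\delta n^{-1/5}$. Then (4.14) and Lemma 4.4(c) give, uniformly on $[\delta n^{-1/5},\bar a_n]$,

$$M_n(a)=(1+o_P(1))\Big(\beta^2a^4+\frac{\tau^2}{na}\Big).$$

For $\delta$ small enough, comparison with $a=t_0n^{-1/5}$ and Lemma 4.4(a) show that $\mathbb P(\hat a<\delta n^{-1/5})\to0$. Hence $n^{1/5}\hat a\to t_0$ in probability. The limit distribution follows from Lemma 4.5(b) and (c). $\square$

*Proof of Proposition 3.1.* Here $k=f$ and $\|f\|_\infty=f(0)$. Put

$$a=th,\qquad \hat t=\hat a/h,\qquad Z_n=\frac{f_n(0)-f(0)}{s_n},\qquad\nu_n(q)=\frac{q_h*D_n(0)}{s_n}.$$

The limit law of $Z_n$ is $\mathcal N(0,\kappa)$ for every $p$. Also $R:=\int f^2\ge p^{-1}\int\varphi^2$. We write $o^*(1)$ for a term which tends to zero in probability when first $n\to\infty$ and then $p\to0$.

By Lemma 4.2, for all $T>0$,

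$$\mathbb E\sup_{t\ge T}|\nu_n(\varphi_t)|\le CT^{-1/2},\qquad\mathbb E\sup_{t\ge T}|\nu_n(\varphi_t*K)|\le C\min(1,T^{-1/2}),$$

with $C$ independent of $p$. For the second bound we used $\|\varphi_t*K\|_*\le2\|K\|_*$ when $t\le1$, and $\varphi_t*K=(\varphi*K_{1/t})_t$ when $t\ge1$. Since $k_t=(1-p)\varphi_t+p\varphi_{p^3t}$,

$$\mathbb E\sup_{t\ge T}|\nu_n(k_t)|\le C(pT)^{-1/2},\qquad\mathbb E\sup_{t\ge T}|\nu_n(k_t*K)|\le C(T^{-1/2}+p). \tag{4.15}$$

Let $b_n(t)=[f(0)-\hat k_{th}*f(0)]/s_n\ge0$. Both $h^2$ and $1/(nh^2)$ are $o(s_n)$. Lemma 4.3 with $\alpha_n=h$, Lemma 4.2 and (4.2) therefore give, uniformly in $t\ge1$,

$$\begin{aligned}[\hat f_n(th)-f(0)]/s_n&=-b_n(t)+\nu_n(k_t)+o_P(1),\\ [S_n(th)-f(0)]/s_n&=-b_n(t)+\nu_n(k_t*K)+o_P(1).\end{aligned}$$

By (4.12), $M_n(\hat a)/s_n^2\le Z_n^2+o_P(1)$. For fixed $p$, Lemma 4.4(a) then gives $1/\hat t=O_P(1)$. Parts (b) and (c) of that lemma, applied above and below $a=\sqrt h$ respectively, give $V_n(\hat a)/s_n^2=R/\hat t+o_P(1)$.

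In particular $R/\hat t\le Z_n^2+o_P(1)$, so that $1/\hat t=o^*(1)$. By (4.15), $\nu_n(k_{\hat t}*K)=o^*(1)$, and hence

$$[Z_n+b_n(\hat t)+o^*(1)]^2+R/\hat t\le Z_n^2+o^*(1).$$

On $\{Z_n\ge0\}$ this forces $b_n(\hat t)=o^*(1)$ and $R/\hat t=o^*(1)$. The latter implies $1/(p\hat t)=o^*(1)$, and so $\nu_n(k_{\hat t})=o^*(1)$ by (4.15). Thus $f_n^*(0)=f(0)+s_no^*(1)$ on $\{Z_n\ge0\}$. On $\{Z_n<0\}$ we apply (1.4). $\square$

**Remark 4.6.** Theorems 1.1–1.4 also hold for the ordinary smoothed bootstrap. In that case $k$ is a fixed regular density with mean zero, the estimator is $k_a*F_n(x)$, and (1.2) is used with

$$S_n(a)=k_a*f_n(x),\qquad nV_n(a)=a^{-1}(k^2)_a*f_n(x)-S_n^2(a).$$

Put $\hat k=\tilde k=k$. Then Lemma 4.3 holds without remainders, and Lemma 4.4 follows directly from $\|f_n-f\|_\infty=o_P(1)$. The proofs of the four theorems are unchanged.

## 5. Conclusions

The pilot bandwidth is absent from the leading terms of the MSE of the kernel adjusted estimator, but it returns once the window is selected by (1.2). Under (A1)–(A4), a wide search cannot improve on the order $h^4+1/(nh)$ in MISE, and it removes at most half of the asymptotic risk of an undersmoothed pilot. With $h=n^{-1/5}$ and a wide search, a change of units alone can make the loss of efficiency arbitrarily large. An oversmoothed pilot together with a local search gives the optimal limit distribution wherever $ff''\ne0$. Our results concern pointwise selection with a nonrandom pilot bandwidth. They do not cover a data-driven $h$, or a single window chosen from an integrated criterion.
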